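# LOWER BOUNDS FOR CYCLIC AND PARALLEL RESOLVENT ALGORITHMS WITH PRESCRIBED COEFFICIENTS AND SHARED DUAL VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a zero of a sum of $n$ maximal monotone operators in a Hilbert space can be found when the operators share a few auxiliary vectors instead of having one dual variable each. We consider deterministic algorithms built from resolvents and linear combinations with prescribed, possibly varying, coefficients, and worst-case bounds that hold for all $n$. With $n$ stored vectors, $\lceil1/\varepsilon\rceil$ passes through the operators give residual $\varepsilon$. We prove that a cyclic algorithm carrying a fixed number $m$ of vectors needs $\Omega(\varepsilon^{-1-1/(960m)})$ passes, however many resolvents it evaluates in a pass. To lose only logarithmic factors, it must carry $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ vectors. A parallel algorithm whose storage does not grow with $n$ needs $\varepsilon^{-2+o(1)}$ passes if it makes $o(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ evaluations per operator and pass. This last threshold is sharp up to the factor $\log\log(1/\varepsilon)$.

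**Keywords.** Dual variable; Cyclic algorithm; Parallel algorithm; Monotone inclusion; Minimal lifting; Lower complexity bound.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 68Q17, 90C25.

## 1. INTRODUCTION

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The multiple-set split common fixed-point problem (MSCFP), which grew out of [1, 2], asks for

$$x^*\in\bigcap_{i=1}^pF(U_i)\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^rF(T_j),\tag{1.1}$$

where $F(\cdot)$ denotes the fixed point set. For suitably averaged operators, Zhao, Hou and Zong [3] proved weak convergence of the iteration

$$\begin{cases}y_k=x_k-\gamma_kA^*(\mathrm{Id}-T_{j(k)})Ax_k,\\ v_{k+1}=(\mathrm{Id}-U_{i(k)})(y_k+(1-\lambda)v_k),\\ x_{k+1}=y_k-\lambda v_{k+1},\end{cases}\tag{1.2}$$

with cyclic controls $i(k),j(k)$, and of two partly parallel variants. The unusual feature of (1.2) is that a single dual variable $v_k$ serves all the operators.

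This variable comes from the primal-dual method of Chen, Huang and Zhang [4], where it carries a multiplier. In (1.1) the multipliers vanish, and $v_k\to0$. It is natural to ask whether shared dual variables can replace individual ones when the multipliers do not vanish. The question already arises for $A=\mathrm{Id}$, in the problem

$$\text{find }x^*\in H\text{ and }y_i^*\in B_ix^*\text{ such that }\sum_{i=1}^ny_i^*=0,\tag{1.3}$$

where $B_1,\dots,B_n$ are maximal monotone. Common fixed points of the resolvents $J_{B_i}$ correspond to the solutions with all $y_i^*=0$.

With one stored vector for each operator, Spingarn's method [5] with Halpern's anchoring [6] reaches residual $\varepsilon$ in $\lceil1/\varepsilon\rceil$ passes, in the normalization of Section 2. For sums of Lipschitz convex functions, Woodworth and Srebro [7] showed that order $1/\varepsilon$ is optimal for the objective gap among deterministic methods. They attained it by Nesterov's smoothing [8], which stores a bounded number of vectors. So convex minimization needs no individual dual variables.

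For monotone operators, Ryu [9] (for $n=3$) and Malitsky and Tam [10] proved that a fixed-point encoding of (1.3) which uses each resolvent once per iteration needs $n-1$ vectors; see [11, 12, 13] for later work. These results concern the iteration of one fixed map, and they do not bound the running time. They leave open whether varying the parameters, or evaluating each resolvent several times, can recover the order $1/\varepsilon$ with a few shared vectors.

We show that it cannot. The following statements concern deterministic algorithms with prescribed coefficients and bounds that are uniform in $n$. Put $L=\log(1/\varepsilon)$.

1. A cyclic algorithm that carries a fixed number $m$ of vectors from one operator to the next needs $\Omega(\varepsilon^{-1-1/(960m)})$ passes. A bound of $\varepsilon^{-1}L^{O(1)}$ passes requires $m=\Omega(L/\log L)$. The step sizes and the work spent on each operator are unrestricted.
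2. A parallel algorithm whose storage is independent of $n$, and which makes $o(L/\log L)$ evaluations per operator and pass, needs $\varepsilon^{-2+o(1)}$ passes.

These lower bounds are the main results. To calibrate them, we also verify that $O_\delta(L)$ vectors and $O_\delta(L)$ evaluations per operator and pass suffice for $O_\delta(\varepsilon^{-1-\delta})$ passes, for every $\delta>0$.

The proofs start from the duality used in performance estimation [14, 15]. We read its multipliers as the conductances of an electrical network on the set of evaluations, and apply the maximum principle. Roughly speaking, a fast algorithm must distinguish many time scales, and a few shared vectors cannot do so.

Section 2 describes the algorithms and the network. Section 3 treats cyclic algorithms, and Section 4 treats parallel ones.

## 2. PRELIMINARIES

Throughout, $H$ is an infinite-dimensional real Hilbert space and $J_{\gamma B}=(\mathrm{Id}+\gamma B)^{-1}$.

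**Definition 2.1.** An *algorithm* starts from zero vectors and performs evaluations $v=1,\dots,M$, called *nodes*. At node $v$ it forms a linear combination $q_v$ of earlier results and computes
$$w_v=J_{\gamma_vB_{i(v)}}q_v,\qquad y_v=(q_v-w_v)/\gamma_v\in B_{i(v)}w_v .$$
Its output for $B_i$ is a convex combination $(\hat w_i,\hat y_i)$ of the pairs $(w_v,y_v)$ with $i(v)=i$, for example the last pair. The outputs need not be stored. All coefficients, the indices $i(v)$ and the steps $\gamma_v>0$ are *prescribed*: they may depend on $v$, $n$ and the target accuracy, but not on the operators.

**Definition 2.2.** Put $\bar w=\frac1n\sum_i\hat w_i$ and
$$\mathrm{Res}^2=\Big\|\frac1n\sum_i\hat y_i\Big\|^2+\frac1n\sum_i\|\hat w_i-\bar w\|^2 .$$
The algorithm has *accuracy* $\varepsilon$ if $\mathrm{Res}\le\varepsilon$ whenever (1.3) has a solution with $D^2:=\|x^*\|^2+\frac1n\sum_i\|y_i^*\|^2\le1$.

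**Definition 2.3.** A *pass* consists of *visits* to $B_1,\dots,B_n$, in this order. A visit to $B_i$ evaluates only resolvents of $B_i$, any finite number of times and with unlimited scratch space.

(i) The algorithm is *cyclic with memory $m$* if it consists of passes and keeps at most $m$ linear combinations of its results at the end of each visit.

(ii) It is *parallel with memory $m$* if all visits of a pass start from the same $m$ vectors and do not use each other's results. The vectors for the next pass are linear combinations of these vectors and the results of the pass.

The *depth* is the largest number of evaluations in a visit.

A parallel algorithm with memory $m$ is cyclic with memory $2m$. If $A=\mathrm{Id}$, $p=r$ and the $U_i,T_j$ are resolvents, then (1.2) is cyclic with memory $2$.

Eliminating the $q_v$ gives $w=-\Gamma y$, where $\Gamma$ is a real lower triangular $M\times M$ matrix with diagonal $(\gamma_v)$. For a cyclic algorithm with memory $m$,
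$$\operatorname{rank}\,(\Gamma_{vu})_{v>t,\ u\le t}\le m\quad\text{whenever a visit ends at }t.\tag{2.1}$$

**Definition 2.4.** A *network inner product* on $\mathbb R^M$ has the form
$$\langle f,g\rangle=\sum_v\kappa_vf(v)g(v)+\sum_{u<v}\lambda_{uv}(f(u)-f(v))(g(u)-g(v)),$$
with $\kappa_v>0$ and $\lambda_{uv}\ge0$. A function $\phi$ is a *potential* if $\langle\phi,f\rangle\ge0$ for all $f\ge0$.

Norms of real functions on the nodes always refer to such an inner product.

**Lemma 2.5.** *Let an algorithm have accuracy $\varepsilon$, and put $K=1/(2\varepsilon)$. Then there is a network inner product with $\lambda_{uv}=0$ for $i(u)\ne i(v)$, and there are potentials $\phi^i$ supported on the nodes of $B_i$, such that $\|\phi^i\|^2\ge K$ and, for all $f$,*
$$\Big\langle\sum_i\phi^i,f\Big\rangle^2\le n\langle f,\Gamma f\rangle,\tag{2.2}$$
$$\Big\langle\sum_iu_i\phi^i,f\Big\rangle^2\le|u|^2\langle f,\Gamma^{-1}f\rangle\quad\text{if }u\in\mathbb R^n,\ \sum_iu_i=0.\tag{2.3}$$

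*Proof.* Consider the compact convex set of Gram matrices of trace one of systems $(y_v),x^*,(y_i^*)$ with $\sum_iy_i^*=0$. Put $w=-\Gamma y$. Suppose that all the quantities
$$\langle w_v-x^*,y_v-y^*_{i(v)}\rangle,\qquad\langle w_u-w_v,y_u-y_v\rangle\quad(i(u)=i(v))\tag{2.4}$$
are nonnegative. Then the data extend to maximal monotone operators, on which the algorithm produces exactly the pairs $(w_v,y_v)$. We have $D>0$, since otherwise every evaluation would return zero. By scaling, $4\varepsilon^2D^2-\mathrm{Res}^2>0$.

Thus, at every such Gram matrix, either $4\varepsilon^2D^2-\mathrm{Res}^2$ or the negative of one of the quantities (2.4) is positive. These functions are linear in the Gram matrix. By the minimax theorem, some convex combination of them is positive everywhere, and by compactness its weights can all be taken positive. Rescale the weights and restrict to scalar data. This gives a network inner product with
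$$\Big\langle w-x\mathbf 1,\,y-\sum_iu_i\mathbf 1_i\Big\rangle+\frac n{4\varepsilon^2}\mathrm{Res}^2\le nx^2+|u|^2$$
for $y\in\mathbb R^M$, $x\in\mathbb R$ and $\sum_iu_i=0$. Here $\mathbf 1_i$ is the indicator of the nodes of $B_i$.

Taking $u=0$ and optimizing over $x$ gives
$$4n\langle y,\Gamma y\rangle\ge\langle\mathbf 1,y\rangle^2+\varepsilon^{-2}\Big(\sum_i\hat y_i\Big)^2 .$$
Taking $x=0$ and optimizing over the multiples of a unit vector $u$ gives
$$4\langle y,\Gamma y\rangle\ge\Big\langle\sum_iu_i\mathbf 1_i,w\Big\rangle^2+\varepsilon^{-2}\Big(\sum_iu_i\hat w_i\Big)^2 .$$
Define $p_i$ by $\langle p_i,y\rangle=\hat y_i$, and let $\phi^i=(\mathbf 1_i+p_i/\varepsilon)/\sqrt8$. This is a potential, and the last two inequalities imply (2.2) and (2.3). Finally, $\|\phi^i\|^2\ge4\langle\mathbf 1_i,p_i\rangle/(8\varepsilon)=K$. $\square$

We use some classical facts about Dirichlet forms (see [16]). Nonnegative functions with disjoint supports have nonpositive inner product, so $\||f|\|\le\|f\|$. The *harmonic extension* of values given on a set $U$ is their extension of least norm. It is characterized by orthogonality to all functions vanishing on $U$. It is nonnegative if the given values are; this is the *maximum principle*.

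Let $\mathcal F_a$ be the space of functions vanishing on $\{1,\dots,a\}$. For an interval of nodes $I=(a,b]$, let $P_I$ be the orthogonal projection onto $\mathcal F_a\ominus\mathcal F_b$. If $f\in\mathcal F_a$, then $P_If$ is the harmonic extension of $f$ from $\{1,\dots,b\}$. Moreover, for lower triangular $T$,
$$P_ITf=P_ITP_If\qquad(f\in\mathcal F_a).\tag{2.5}$$

For a potential $\phi$, write
$$\phi_I=P_I\phi,\qquad\phi_v=\phi_{\{v\}},\qquad\mu(S)=\sum_{v\in S}\|\phi_v\|^2 .$$
Then $\mu(I)=\|\phi_I\|^2$. The range of $P_{\{v\}}$ is spanned by a nonnegative function equal to $1$ at $v$, so $\phi_v\ge0$. Hence $0\le\phi_{I'}\le\phi_I$ for $I'\subseteq I$, and $\phi_I(v)>0$ if $v\in I$ and $\mu(v)>0$.

**Lemma 2.6.** *Let $T$ be lower triangular with positive diagonal, let $\alpha>0$, and let $\langle\psi,f\rangle^2\le\alpha\langle f,Tf\rangle$ for all $f$. If $z\ge0$ and $y=(z+T)^{-1}P_I\psi$, then*
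$$z\|P_Iy\|^2\le\langle P_I\psi,y\rangle\le\alpha.$$

*Proof.* Put $y'=P_Iy$ and $t=\langle\psi,y'\rangle$. By (2.5), $t=z\|y'\|^2+\langle y',Ty'\rangle\ge z\|y'\|^2+t^2/\alpha$. $\square$

The next lemma turns norm estimates into pointwise ones.

**Lemma 2.7.** *Let $\phi$ be a potential, let $I'\subseteq I=(a,b]$ be intervals, and let $f\in\mathcal F_a$. If $|f|\ge\phi_{I'}$ on a set $S\subseteq I'$, then $\mu(S)\le2\|\phi_I\|\,\|P_If\|$.*

*Proof.* Put $f'=|P_If|$, $\chi=\sum_{v\in S}\phi_v$ and $g=(\chi-f')_+$. Since $\chi\le\phi_{I'}$, the function $g$ vanishes on $S$.

For $v\in S$, the part of $g$ after $v$ is orthogonal to $\phi_v$, and the part before $v$ has support disjoint from that of $\phi_v$. Hence $\langle\chi,g\rangle\le0$, and
$$\|g\|^2\le\langle\chi-f',g\rangle\le\|f'\|\,\|g\|.$$
The functional $\langle\phi_I,\cdot\rangle=\langle\phi,P_I\,\cdot\rangle$ is nonnegative on the nonnegative elements of $\mathcal F_a$. Therefore
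$$\mu(S)=\langle\phi_I,\chi\rangle\le\langle\phi_I,f'+g\rangle\le2\|\phi_I\|\,\|f'\|.\qquad\square$$

For a set $U$ of nodes, give a function on $U$ the norm of its harmonic extension. Eliminating the other nodes one at a time shows that this is again a network norm, called the *trace* on $U$. Let $\mu^U$ be the measure associated with $\phi|_U$ in the trace. The following lemma is a form of the strong subadditivity of capacity.

**Lemma 2.8.** *If $\phi$ is a potential and $v\in U$, then $\mu(v)\le\mu^U(v)$.*

*Proof.* Among the functions vanishing on $U\cap[1,v)$, let $k^U$ have least norm subject to $k^U(v)=1$, and let $g^U$ be the closest to $\phi$. Both are nonnegative, since taking absolute values does at least as well in either problem.

The function $g^U-g^U(v)k^U$ is orthogonal to $k^U$, so
$$\mu^U(v)=\langle\phi,k^U\rangle^2/\|k^U\|^2=\langle\phi,k^U\rangle\,g^U(v).$$
Let $k,g$ be the corresponding functions for the set of all nodes. Then $k^U-k$ and $g^U-g$ are harmonic extensions of nonnegative values on $[1,v]$ and $[1,v)$, respectively. Thus $k^U\ge k$ and $g^U\ge g$, which proves the claim. $\square$

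## 3. THE CYCLIC ITERATIVE ALGORITHMS

In this section we bound the number of passes in terms of the memory alone.

**Theorem 3.1.** *There is an absolute constant $C\in\mathbb N$ with the following property. Let a cyclic algorithm for $n$ operators, with prescribed coefficients, memory $m\ge1$ and $N$ passes, have accuracy $\varepsilon$. Put*
$$\nu=\min\{n,\ (4\varepsilon)^{-1/(240m)}\}.$$
*If $\nu\ge(2m+1)^C$, then $N\ge\nu^{1/4}/(5\varepsilon)$.*

*Proof.* We first reduce the number of operators to $n'=\lfloor\nu\rfloor$. Given $n'$ operators, run the algorithm on $\lfloor n/n'\rfloor$ consecutive copies of each, followed by zero operators. Merge the visits to the copies and average their outputs. At least half of the $n$ positions hold copies, so the result is a cyclic algorithm with memory $m$, $N$ passes and accuracy $2\varepsilon$.

Rename $n'$ as $n$, and apply Lemma 2.5 with $K=1/(4\varepsilon)$. Let $\mu_i$ be the measure of $\phi^i$. Put
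$$h=2m+1,\qquad\rho=n^{40},\qquad L_j=\rho^{h+j}\quad(0\le j\le h).$$
Then $n\ge h^C$ and $L_h\le n^{240m}\le K$. It suffices to derive a contradiction from
$$N\le n^{1/4}K.\tag{3.1}$$

*Step 1. Norm estimates.* For $z>0$, let $\Pi_z=z(z+\Gamma)^{-1}$. Since $\langle f,\Gamma f\rangle\ge0$, we have $\|\Pi_zf\|^2\le\langle f,\Pi_zf\rangle$.

If $E$ is a visit to $B_i$, then $\phi^i_E=P_E\sum_l\phi^l$. Lemma 2.6 and (2.2) give
$$\langle\phi_E^i,\Gamma^{-1}\phi_E^i\rangle\le n,\qquad\langle\phi_E^i,\Pi_z\phi_E^i\rangle\le nz.\tag{3.2}$$
Apply (2.3) to $\phi^i-\phi^l$, where $l\ne i$, and to $f=\phi^i_E$. We obtain
$$\mu_i(E)\le\sqrt{2n}.\tag{3.3}$$

Let $I$ consist of at most $L$ consecutive passes. Since $\langle f,\Pi_zf\rangle^{1/2}$ is a seminorm, (3.2) yields
$$\|\Pi_z\phi^l_I\|^2\le nzL^2.\tag{3.4}$$
Since $\mathrm{Id}-\Pi_z=z^{-1}(z^{-1}+\Gamma^{-1})^{-1}$, Lemma 2.6 and (2.3) yield
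$$\|P_I(\mathrm{Id}-\Pi_z)(\phi^l_I-\phi^1_I)\|^2\le2/z.\tag{3.5}$$
Let $\Gamma_l$ be the principal submatrix of $\Gamma$ on the nodes of $B_l$, and put $\eta^l_I=(1+\Gamma_l)^{-1}\phi_I^l$, extended by zero. Lemma 2.6 on these nodes, together with (2.5), gives
$$\|P_I\Pi_z\eta_I^l\|^2\le\|P_I\eta_I^l\|^2\le n.\tag{3.6}$$

For $1\le j\le h$, divide the passes into consecutive groups of $L_j$, the last possibly shorter. Call the resulting intervals of nodes the *$j$-intervals*. These partitions are nested. For $0\le t<h$, put
$$z_t=\frac1{L_t\sqrt\rho},\qquad r_{jt}=\Big|j-t-\frac12\Big|.$$
The *errors* of a $j$-interval $I$ at level $t$ are the following $3n$ functions, where $1\le l\le n$:
$$\eta_I^l,\qquad\Pi_{z_t}\eta_I^l,\qquad\begin{cases}\Pi_{z_t}\phi_I^l&\text{if }j\le t,\\ (\mathrm{Id}-\Pi_{z_t})(\phi_I^l-\phi_I^1)&\text{if }j>t.\end{cases}$$
Each error $f$ vanishes before $I$, and (3.4)–(3.6) show that
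$$\|P_If\|^2\le nL_j\rho^{-r_{jt}}.\tag{3.7}$$

*Step 2. Good nodes.* Let $v$ be a node of $B_i$, let $I_j$ be the $j$-interval containing it, and put $a_j=\phi^i_{I_j}(v)$. Call $v$ *good* if $\mu_i(v)>0$ and

(a) $|f(v)|\le\rho^{-r_{jt}/4}a_j$ for all $j,t$ and every error $f$ of $I_j$ at level $t$;

(b) $a_{j+1}\le\rho^2a_j$ for $1\le j<h$.

We bound the fraction of the total mass $\|\phi^i\|^2\ge K$ carried by the other nodes.

By (3.1), the $j$-intervals with $\mu_i(I)<L_j/n$, over all $j$, carry a fraction at most $2hn^{-3/4}$.

In any other $j$-interval, (3.7) gives $\|P_If\|\le n\rho^{-r_{jt}/2}\|\phi_I^i\|$. By Lemma 2.7, the nodes where this $f$ violates (a) have mass at most $2n\rho^{-1/8}\mu_i(I)$. All errors together account for a fraction at most $6n^2h^2\rho^{-1/8}$.

Finally, apply Lemma 2.7 with $f=\rho^{-2}\phi^i_I$ to each of the at most $\rho$ many $j$-intervals $I'$ inside a $(j+1)$-interval $I$. This shows that (b) fails on a fraction at most $2h/\rho$.

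For large $C$, the good nodes of each operator therefore have mass at least $K/2$. By (3.3), they occupy at least $K/\sqrt{8n}$ visits. By (3.1), some pass contains good nodes of at least $n^{1/4}/3$ operators.

Fix this pass, and let $I_j$ be the $j$-interval containing it. Write $\phi^i_j=\phi^i_{I_j}$ and $\eta^i_j=\eta^i_{I_j}$. For each of these operators, let $E_i$ be its visit in the pass, choose a good node $v_i\in E_i$, and put $a_j^i=\phi^i_j(v_i)>0$.

*Step 3. Combinations that the memory misses.* Since $h>2m$, condition (2.1) provides $c^i\in\mathbb R^h\setminus\{0\}$ such that $Y^i=\sum_jc^i_j\eta^i_j$ has two properties:

- the image under $\Gamma$ of the part of $Y^i$ before $E_i$ vanishes on and after $E_i$;
- $\Gamma(Y^i\mathbf 1_{E_i})$ vanishes after $E_i$.

Indeed, each property imposes at most $m$ linear conditions. Consequently,
$$\Gamma(Y^i\mathbf 1_{E_i})=(\Gamma_iY^i)\mathbf 1_{E_i}.\tag{3.8}$$
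Normalize so that $\max_j|c_j^i|a_j^i=1$. Two consecutive tail sums of $(c_j^ia_j^i)_j$ then differ by $1$. Hence, for some $t=t(i)\in\{0,\dots,h-1\}$,
$$\Big|\sum_{j>t}c^i_ja^i_j\Big|\ge\frac12.\tag{3.9}$$

*Step 4. Operators with similar profiles.* Fix $t$, and write $r_j=r_{jt}$. For the operators with $t(i)=t$, put $\pi^i_j=\log_\rho(a^i_j/a^i_{t+1})$. By (b) and the nesting of the intervals, $0\le\pi^i_{j+1}-\pi^i_j\le2$. In particular, $|\pi^i_j|\le4r_j$.

Choose indices greedily outwards from $t+\frac12$ to obtain a set $Z$ of $O(\log h)$ indices such that every $j$ has some $e\in Z$ with $r_e\le r_j$ and $|j-e|\le r_j/64$. Classify the operators by $t$ and by the integers $\lfloor16\pi_e^i/r_e\rfloor$, $e\in Z$. Each integer takes at most $129$ values, so there are $h^{O(1)}$ classes. Two operators $i,l$ in the same class satisfy
$$|\pi^i_j-\pi^l_j|\le\frac{r_j}{16}+\frac{4r_j}{64}=\frac{r_j}8\qquad(1\le j\le h).\tag{3.10}$$
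For large $C$, some class contains a set $\mathcal G$ of $m+h+1$ operators. Let $t$ be its level and put $z=z_t<1$.

*Step 5. The contradiction.* For $u\in\mathbb R^{\mathcal G}$, let
$$F=\sum_{l\in\mathcal G}u_l(z+\Gamma_l)Y^l=\sum_{l,j}u_lc_j^l\big(\phi_j^l-(1-z)\eta_j^l\big).\tag{3.11}$$
By block inversion, (2.1) also holds for $(z+\Gamma)^{-1}$. We can therefore choose $u\ne0$ such that
$$\sum_lu_lc^l_j=0\qquad(1\le j\le h),\tag{3.12}$$
and such that $(z+\Gamma)^{-1}$, applied to the part of $F$ before the chosen pass, vanishes on that pass.

By (3.8), the part of $F$ on the pass is $(z+\Gamma)\sum_lu_lY^l\mathbf 1_{E_l}$. Thus (a) gives, for $i\in\mathcal G$,
$$|(\Pi_zF)(v_i)|=z|u_iY^i(v_i)|\le h\rho^{-1/8}|u_i|.\tag{3.13}$$

Now take $i\in\mathcal G$ maximizing $|u_i|/a^i_{t+1}$. Then $u_i\ne0$, and by (3.10),
$$|u_lc_j^l|\,a_j^i\le|u_l|\frac{a_j^i}{a_j^l}\le\rho^{r_j/8}|u_i|\qquad\text{for all }l,j.\tag{3.14}$$
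For $j>t$, equation (3.12) allows us to write
$$\sum_lu_lc_j^l\,\Pi_z\phi_j^l=\sum_lu_lc_j^l\phi_j^l-\sum_lu_lc_j^l(\mathrm{Id}-\Pi_z)(\phi_j^l-\phi_j^1).$$
Hence, by (3.11), $(\Pi_zF)(v_i)$ equals $u_i\sum_{j>t}c^i_ja^i_j$ plus at most $2nh$ terms containing an error. By (a) and (3.14), each of these terms has modulus at most $\rho^{-1/16}|u_i|$. Comparing with (3.9) and (3.13), we find
$$\frac12\le(2nh+h)\rho^{-1/16}\le3hn^{-3/2}.$$
This is false for large $C$. $\square$

Call a family of algorithms with prescribed coefficients *uniform* if it has accuracy $\varepsilon$ for every $n$ and every small $\varepsilon$, with memory at most $m(\varepsilon)$ and at most $N(\varepsilon)$ passes.

**Corollary 3.2.** *Consider a uniform family of cyclic algorithms as $\varepsilon\to0$.*

(i) *If the memory is a constant $m$, then $N(\varepsilon)=\Omega(\varepsilon^{-1-1/(960m)})$.*

(ii) *If $N(\varepsilon)\le\varepsilon^{-1}\log^a(1/\varepsilon)$ for some $a>0$, then*
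$$m(\varepsilon)=\Omega_a\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$

*Proof.* Take $n\ge1/\varepsilon$ in Theorem 3.1. Part (i) is immediate. For (ii), put $L=\log(1/\varepsilon)$. If $m\le cL/\log L$, then $\nu\ge L^{1/(480c)}$. For small $c=c(a)$, this exceeds both $(2m+1)^C$ and $(5L^a)^4$, a contradiction. $\square$

**Remark 3.3.** Corollary 3.2 covers every variant of (1.2) that fits Definition 2.3, including those with inertial terms, anchors, variable steps or further shared variables. It concerns problem (1.3). It makes no assertion about the MSCFP itself, where the multipliers vanish.

## 4. THE PARALLEL ITERATIVE ALGORITHMS

For parallel algorithms of small depth, the loss is quadratic.

**Theorem 4.1.** *Let a parallel algorithm for $n$ operators, with prescribed coefficients, memory $m\ge1$, depth at most $d$ and $N$ passes, have accuracy $\varepsilon\le1/2$. Then*
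$$N\ge\min\Big\{\frac{n-2}{2m},\ \frac{\varepsilon^{-2}}{16d\,\big(240d^2\log_2(1/\varepsilon)\big)^{2d+2}}\Big\}.$$

The proof needs one more lemma. Its main ingredient is an $L^2$ Newman-type inequality for exponential sums (cf. [17]), which we derive along the way.

**Lemma 4.2.** *Let $G$ be block diagonal, with blocks of size at most $d$ and positive eigenvalues. Suppose that $\langle f,Gf\rangle\ge0$ for all $f$ in some network inner product. Then $\|Gf\|\le15d^{3/2}a\|f\|$ on the spectral subspace of the eigenvalues in $(0,a]$.*

*Proof.* Let $f$ lie in this subspace. Let $\ell$ be one of the functionals $g\mapsto g(v)$ and $g\mapsto g(u)-g(v)$. The function $p(t)=\ell(e^{-t(G+a)}f)$ solves a real linear differential equation with constant coefficients, of order at most $2d$ and with characteristic roots in $[-2a,-a)$.

Give its solution space the inner product of $L^2(0,\infty)$. The operator $\partial=-d/dt$ satisfies $\langle\partial q,q\rangle=q(0)^2/2$, so its symmetric part $S$ is positive semidefinite. Its eigenvalues are real, and hence
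$$\|\partial\|^2\le\operatorname{tr}(\partial^*\partial)=2\operatorname{tr}S^2-\operatorname{tr}\partial^2\le2(\operatorname{tr}\partial)^2\le(6da)^2 .$$
It follows that $p'(0)^2=2\langle\partial^2p,\partial p\rangle\le2(6da)^3\|p\|_{L^2}^2$. Sum over $\ell$ with the weights of the network, and use $\|e^{-t(G+a)}\|\le e^{-at}$. We get
$$\|Gf\|^2\le\|(G+a)f\|^2\le216d^3a^2\|f\|^2.\qquad\square$$

*Proof of Theorem 4.1.* Apply Lemma 2.5 with $K=1/(2\varepsilon)$. We may assume that $mN+1<n/2$ and $dN\le K^2$. Put
$$L=\log_2(1/\varepsilon),\quad\rho=(240d^2L)^2,\quad\beta=15d^{3/2},\quad\theta=\beta/\sqrt\rho\le1/16.$$
Write $\Gamma=G+R$, where $G$ consists of the entries that join nodes of the same visit. Since the algorithm is parallel, $\operatorname{rank}R\le mN$.

*Step 1. Choice of an operator.* Call $i$ *regular* if
$$\langle\phi^i,Gg\rangle^2\le\langle g,Gg\rangle\tag{4.1}$$
for all $g$ supported on the nodes of $B_i$. Suppose that more than $mN+1$ indices violate (4.1), with functions $g_i$. Choose $\xi\ne0$ such that $y=\sum_i\xi_ig_i$ satisfies $Ry=0$ and the numbers $u_i=\xi_i\langle\phi^i,Gg_i\rangle$ sum to zero. Then $0\le\langle y,\Gamma y\rangle<|u|^2$. But (2.3) with $f=\Gamma y$ gives $|u|^4\le|u|^2\langle y,\Gamma y\rangle$, a contradiction. So more than half of the indices are regular.

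Next, choose at most one node $v_i$ of each $B_i$ in a given pass. Put $y=\sum_i\phi^i_{v_i}/\gamma_{v_i}$ and $s=\sum_i\mu_i(v_i)/\gamma_{v_i}$. For $l\ne i$, the part of $\Gamma\phi^i_{v_i}$ on the nodes of $B_l$ vanishes up to the end of the pass, and is thus orthogonal to $\phi^l_{v_l}$. Hence $\langle y,\Gamma y\rangle=s$, and (2.2) gives $s\le n$.

At most $dN$ such choices cover all nodes. So some regular $i$ satisfies
$$\sum_v\mu_i(v)/\gamma_v\le2dN.\tag{4.2}$$
From now on we use only the nodes of this operator.

*Step 2. A gap in the step sizes.* Each visit has no step size in at least one of the $d+1$ intervals $(a,\rho a)$, where $a=\rho^j/K$ and $1\le j\le d+1$. Assign one such interval to each visit. Fix $a$, and let $U$ be the union of the visits assigned to it. We claim that
$$\mu_i\{v\in U:\gamma_v\ge\rho a\}\le64\theta^2L^2\|\phi^i\|^2.\tag{4.3}$$

By Lemma 2.8, it suffices to prove this for the trace measure. Work in the trace on $U$, with $\psi=\phi^i|_U$, so that $\|\psi\|\le\|\phi^i\|$. Since $U$ is a union of blocks of $G$, (4.1) passes to the trace in the form $\langle\psi,f\rangle^2\le\langle f,G^{-1}f\rangle$.

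Let $X_-$ and $X_+$ be the spectral subspaces of $G$ for the eigenvalues at most $a$ and at least $\rho a$, respectively. Lemma 4.2, applied to $G$ and $G^{-1}$, gives
$$\|G|_{X_-}\|\le\beta a,\qquad\|G^{-1}|_{X_+}\|\le\beta/(\rho a).$$
Put $z=a\sqrt\rho$. For unit vectors $f\in X_-$ and $g\in X_+$, expand $\langle k,Gk\rangle\ge0$ with $k=f\pm zG^{-1}g$. This gives $|\langle f,g\rangle|\le2\theta+\theta^2\le3\theta$. Therefore the projection $P$ onto $X_+$ along $X_-$ satisfies
$$\|P\|\le2,\qquad\|P-P^*\|\le4\theta.$$

Take the orthonormal basis adapted to the spaces $\mathcal F_v$. Being a polynomial in $G$, the operator $P$ is lower triangular in this basis. Its diagonal part $\Delta$ has entry $1$ where $\gamma_v\ge\rho a$, and $0$ elsewhere. So the trace measure of the set in (4.3) is $\|\Delta\psi\|^2$.

The matrix $P-\Delta$ is the strictly lower triangular part of $P-P^*$. Such a truncation of a matrix of order at most $dN$ multiplies its norm by at most $\lceil\log_2(dN)\rceil$, as repeated halving shows (cf. [18]). Thus $\|P-\Delta\|\le4\theta\lceil\log_2(dN)\rceil$.

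Let $\Pi=z(z+G)^{-1}$. Lemma 2.6 gives $\|(\mathrm{Id}-\Pi)\psi\|\le z^{-1/2}\le\theta\|\phi^i\|$. Also, $\Pi=z(\mathrm{Id}-\Pi)G^{-1}$ has norm at most $\theta$ on $X_+$. Hence
$$\|P\psi\|\le\|P(\mathrm{Id}-\Pi)\psi\|+\|\Pi P\psi\|\le4\theta\|\phi^i\|.$$
Altogether, $\|\Delta\psi\|\le4\theta\log_2(4dN)\|\phi^i\|\le8\theta L\|\phi^i\|$, which proves (4.3).

*Step 3. Conclusion.* Since $64(d+1)\theta^2L^2\le1/2$, the nodes with $\gamma_v\le\rho^{d+1}/K$ have mass at least $K/2$. Then (4.2) gives $2dN\ge K^2/(2\rho^{d+1})$, which is the assertion. $\square$

We next check that logarithmic memory and depth are enough to approach the exponent $1$. The construction nests the proximal point method [19], applied to the usual monotone-plus-skew formulation [20] of (1.3).

Write points of $H\times H^n$ as $p=(p_0,p_1,\dots,p_n)$, with $\|p\|^2=\|p_0\|^2+\frac1n\sum_{i\ge1}\|p_i\|^2$. A bar denotes the average over $1\le i\le n$. The solutions of (1.3) are the zeros of the maximal monotone operator
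$$\mathcal M(x,y)=\big(\bar y,\ (B_i^{-1}y_i-x)_i\big).$$
For $c>0$, define
$$Y_{c,p}(x)=\big(J_{cB_i^{-1}}(p_i+cx)\big)_i,\qquad\Lambda_{c,p}(x)=(x,Y_{c,p}(x)).$$
By Moreau's identity, the $i$th component costs one resolvent of $B_i$.

**Algorithm 4.3.** Fix an integer $b\ge2$, and put $c_j=b^j/2$ and $T=\lceil2b\ln(12b^2)\rceil+1$. For a centre $p$ and a starting point $s$, define $S_j(p,s)$ recursively.

- If $j=0$, start from $x=s_0$ and repeat $x\leftarrow p_0-c_0\overline{Y_{c_0,p}(x)}$ a total of $T$ times.
- If $j\ge1$, put $z_0=s$ and compute
$$z_{k+1}=S_{j-1}\big(\tfrac1bp+(1-\tfrac1b)z_k,\ z_k\big)\qquad(0\le k<T).$$
Let $x$ be the first component of $z_T$.

In both cases, return $\Lambda_{c_j,p}(x)$.

Let $h$ be the least index with $c_h\ge4/\varepsilon$. Starting from $s=0$, repeat $s\leftarrow S_h(0,s)$ a total of $\lceil\log_2(4/\varepsilon)\rceil$ times. If the result is $(x,y)$, output $\hat y_i=y_i$ and $\hat w_i=x-y_i/c_h$.

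**Theorem 4.4.** *For every $\delta>0$ there is a $b$ such that, for all $n$ and $\varepsilon\le1/2$, Algorithm 4.3 has accuracy $\varepsilon$. It can be run as a parallel algorithm with memory and depth $O_\delta(\log(1/\varepsilon))$ and with $O_\delta(\varepsilon^{-1-\delta})$ passes.*

*Proof.* Put $c=c_j$ and $z^*=J_{c\mathcal M}p$. We show by induction that
$$\|S_j(p,s)-z^*\|\le\frac1{4b}\|s-z^*\|.\tag{4.4}$$
For $j=0$, the iteration contracts with factor $1/4$ towards the first component of $z^*$, and $\Lambda_{c,p}$ is $2$-Lipschitz. So (4.4) holds.

For $j\ge1$, the map $z\mapsto J_{c_{j-1}\mathcal M}(\frac1bp+(1-\frac1b)z)$ contracts with factor $1-1/b$ and fixes $z^*$. The induction hypothesis therefore gives
$$\|z_{k+1}-z^*\|\le\Big(1-\frac1{2b}\Big)\|z_k-z^*\|.$$
Write $z_T=(x,y)$, and let $y'$ be the dual part of $z_{T-1}$. The definition of $z_T$ implies
$$y_i=J_{cB_i^{-1}}\big(p_i+cx+(b-1)(y_i'-y_i)\big).$$
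Hence $\|\Lambda_{c,p}(x)-z_T\|\le b\|z_T-z_{T-1}\|$. The total error is at most $3b(1-\frac1{2b})^{T-1}\|s-z^*\|$, which proves (4.4).

If $D\le1$, then $(x_c,y_c)=J_{c_h\mathcal M}0$ has norm at most $1$, and $\bar y_c=-x_c/c_h$. The final point is within $\varepsilon/4$ of it. Each of the two terms of $\mathrm{Res}^2$ is thus at most $\varepsilon^2/4$.

Store only the first components of the iterates of the active calls, at most $O((h+1)T)$ vectors. A returned point depends only on its centre and on one new vector, so the iterates of a finished call can be discarded. A visit to $B_i$ rebuilds the $i$th dual components in order, using one resolvent for each stored iterate.

The number of passes is $O(T^{h+1}\log(1/\varepsilon))$, and $b^h\le8b/\varepsilon$. It remains to choose $b$ with $T\le b^{1+\delta/2}$. $\square$

Theorem 4.1, with $n$ large, and Theorem 4.4 give the following threshold.

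**Corollary 4.5.** *A uniform family of parallel algorithms of depth $o(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ has $N(\varepsilon)\ge\varepsilon^{-2+o(1)}$, whatever its memory $m(\varepsilon)$. For each $\delta>0$, some uniform family of depth $O_\delta(\log(1/\varepsilon))$ has $N(\varepsilon)=O_\delta(\varepsilon^{-1-\delta})$.*

**Remark 4.6.** Both lower bounds fail if the $B_i$ are restricted to subdifferentials. In that case $x\mapsto x+c\overline{Y_{c,0}(x)}$ is the gradient of a strongly convex function with condition number at most $1+c^2$. Nesterov's method with $c=4/\varepsilon$ then has depth $1$, bounded memory and $O(\varepsilon^{-1}\log(1/\varepsilon))$ passes; compare [7, 8]. Thus the theorems separate monotone inclusions from convex minimization.

**Remark 4.7.** The constants have not been optimized. We have not determined the exact exponent for bounded memory and unrestricted depth, nor whether the order in Corollary 3.2(ii) is attained. Randomized algorithms, and coefficients chosen from observed inner products, are outside the scope of the proofs.
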